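# Minimax estimation of a time-dependent diffusion coefficient when the state factor is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

One path of a $d$-dimensional diffusion with scalar coefficient $h(X_t)\sigma(t)$ is observed at $m$ times in $[0,1]$. If $h$ is known and $\sigma$ has Hölder smoothness $s>1$, then $\sigma^2$ can be estimated at the rate $m^{-s/(1+2s)}$. We let $h$ be unknown, with any finite smoothness $\beta>2s$. For $d\ge5$, the minimax $L^p$-error then has the exact order $m^{-(1-1/\beta)s/(1+2s)}$, and for $d=4$ the exponent is the same. For $d=2,3$ and $p\ge2$, we prove that a power of $m$ is still lost. The exponent of this last bound, which we do not match, involves the dimension of Brownian cut times. The lower bounds hold for all deterministic sampling schemes, and the upper bound for schemes of mesh $O(1/m)$.

*Keywords:* Minimax lower bounds; Diffusion processes; Irregular sampling; Additive models; Cut times; Intersection exponents

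## 1. Introduction

### 1.1. Estimating the time factor

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and let
$$dX_t=b_t(X_\cdot)\,dt+h(X_t)\sigma(t)\,dW_t,\qquad X_0=0,\tag{1.1}$$
where $h$ and $\sigma$ are positive scalar functions. We want to recover $\sigma^2$ from $m$ observations of one path on $[0,1]$.

For $d=1$, wavelet estimators were introduced by Genon-Catalot, Laredo and Picard (1992). Hoffmann (1997) showed that for smoothness $s$ the minimax $L^p$-error has order
$$\delta=m^{-s/(1+2s)}.$$
No deterministic choice of sampling times does better, and many irregular choices do as well. He works with $h=1$ and remarks that a smooth *known* $h$ can be included. We ask whether $h$ needs to be known.

One might expect that it does not. The logarithms of the squared increments follow an additive model, with components $\log\sigma^2(t)$ and $\log h^2(X_t)$. Under the usual design conditions, an additive component can be estimated as if the smoother ones were known (Stone, 1985; Horowitz, Klemelä and Mammen, 2006; Wahl, 2014). Dong and Linton (2018) obtain the conventional rates for a time trend and an integrated regressor.

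The other minimax results on diffusion coefficients that we know address different questions. These include the state factor alone (Hoffmann, 1999), noisy data (Munk and Schmidt-Hieber, 2010), testing (Brutsche and Riepl, 2026) and mixing covariates over a long horizon (Gloter and Yoshida, 2026). We know of no earlier lower bound for $\sigma^2$ in (1.1) that exceeds $\delta$ by a power of $m$.

### 1.2. Guidelines

Let $h$ be unknown, of smoothness $\beta>2s>2$. We obtain two results.

- For $d\ge2$ and $p\ge2$, the rate $\delta$ is missed by a power of $m$, however large $\beta$ is and however the deterministic sampling times are chosen. For $d\ge5$ and every $p\geq1$, the error is at least of order $\delta^{1-1/\beta}$. In the plane, for $p\ge 2$, it is at least $\delta^{1-3/(8\beta)+o(1)}$.
- For schemes of mesh $O(1/m)$, an explicit estimator attains $\delta^{1-1/\beta}$ in every dimension. This settles the rate for $d\ge5$ and the exponent for $d=4$.

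Here is the heuristic. Over short times $h(X_t)$ is rough and $\sigma(t)$ is smooth, so the two can be told apart. The variation of $\log h$ across a ball of radius $\rho=\delta^{1/\beta}$ can thus be measured to within $\delta$. To compare $\sigma$ at distant times, such measurements must be chained along the path. Self-intersections provide short cuts, but none bypasses a *cut time*, at which the past and future of the path are disjoint. If there are $N$ cut times at resolution $\rho$, the errors add up to at least $\delta\sqrt N$. In high dimension, $N$ is of order $\rho^{-2}$.

Connectivity plays a similar role in fixed-effect regression on networks (Jochmans and Weidner, 2019). Our perturbation of $h$ grows along the path while being nearly flat on it, in the spirit of Whitney (1935). We combine it with the van Trees method (Gill and Levit, 1995), applied conditionally on the data as in Bacharach et al. (2019). The estimator uses integration-by-parts weights of Bismut type (Elworthy and Li, 1994).

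### 1.3. Contents

The assumptions are in Section 2. Section 3 states the bounds and defines the estimator, and Section 4 proves the bounds. Three probabilistic lemmas are deferred to the appendix.

## 2. Statistical model

### 2.1. Basic assumptions

Write $f=\log\sigma^2$ and $g=\log h^2$. If $l$ is the largest integer below $a$, the $C^a$ norm controls the derivatives of order at most $l$ and the $(a-l)$-Hölder constants of those of order $l$. Throughout, we fix
$$s>1,\qquad \beta>2s,\qquad M,\nu>0,\qquad K\ge1.$$

**A0.** The drift $b$ is nonanticipative, and (1.1) has a weak solution which is unique in law.

**A1.** $\|f\|_{C^s([0,1])}\le M$, $\|g\|_{C^\beta(\mathbb R^d)}\le M$ and $g(0)=0$.

**A2.** $E\exp\big(\nu\int_0^1|b_t(X_\cdot)|^2dt\big)\le K$.

The condition $g(0)=0$ fixes the constant that could otherwise pass from $h$ to $\sigma$. Given A1, assumption A2 is the drift condition of Hoffmann (1997). For $1\le p<\infty$, put
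$$R_p(\hat\sigma^2)=\sup\Big(E\int_0^1|\hat\sigma^2-\sigma^2|^p\,dt\Big)^{1/p},$$
the supremum being over all $(\sigma,h,b)$ satisfying A0–A2.

### 2.2. Sampling schemes

A *scheme* is a finite deterministic set of observation times in $[0,1]$. Its *mesh* is the length of the longest interval of $[0,1]$ containing none of them. We shall use a time scale $w$ and a space scale $\rho$, defined by
$$\delta=w^s=(mw)^{-1/2}=\rho^\beta .$$
Since $\beta>2s$, the ratio $w/\rho^2$ is a negative power of $m$.

## 3. Main results

### 3.1. Lower bounds

For $d=2,3$, two independent Brownian motions started at distance one satisfy
$$P(\text{their paths up to time }T\text{ are disjoint})=T^{-\zeta_d+o(1)},\qquad T\to\infty.\tag{3.1}$$
One has $\zeta_2=5/8$ (Lawler, Schramm and Werner, 2001) and $1/4<\zeta_3<1/2$ (Burdzy and Lawler, 1990; Lawler, 1996; see Lawler and Vermesi, 2010). Brownian cut times have Hausdorff dimension $1-\zeta_d$ (Lawler, 1996).

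**Proposition 1.** *Let $s>1$, $\beta>2s$ and $\epsilon>0$. There is $c>0$ such that, for all large $m$, every scheme with at most $m$ points and every estimator $\hat\sigma^2$,*
$$R_p(\hat\sigma^2)\ge\begin{cases}c\,\delta^{1-1/\beta}&\text{if } d\ge5,\ p\ge1,\\ c\,\delta^{1-1/\beta}\,m^{-\epsilon}&\text{if } d=4,\ p\ge1,\\ c\,\delta^{1-(1-\zeta_d)/\beta}\,m^{-\epsilon}&\text{if } d\in\{2,3\},\ p\ge2.\end{cases}$$

The proof takes $b=0$. It bounds the error in a functional that is unchanged when $\sigma$ is multiplied by a constant, so the loss is not caused by the normalization $g(0)=0$.

### 3.2. Upper bounds

*Construction of the estimator.* Suppose that the mesh is at most $K'/m$. Discard observations so that the remaining times $0=t_0<t_1<\cdots$ have mesh $O(1/m)$ and gaps $\Delta_i=t_{i+1}-t_i\ge1/m$. Put $X_i=X_{t_i}$, $k=\lceil mw\rceil$ and
$$Y_i=\log\frac{|X_{i+1}-X_i|^2}{\Delta_i}-E\log|W_1|^2,\qquad Z_i=\frac{X_i-X_{i-k}}{t_i-t_{i-k}}.$$

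Given a sequence $y$, fit a polynomial of degree $<s$ to the points $(t_l,y_l)$, $i-2k\le l<i-k$, by least squares. Its prediction error at $t_i$ is
$$\tilde y_i=y_i-\sum_l\alpha_{i,l}\,y_l .$$
The weights reproduce polynomials of degree $<s$. Since the gaps are comparable, $|\alpha_{i,l}|\le C/k$.

Cut the indices of the $Y_i$ into consecutive blocks $[o_r,o_{r+1})$, $r\ge0$, each of length between $m\rho^2$ and $3m\rho^2$. For $r\ge1$ and vectors $V_i$, set
$$\langle V,y\rangle_r=\sum_{o_r\le i<o_{r+1}}\Delta_i\,(V_i\cdot Z_i)\,\tilde y_i .$$

1. *Local fit of $g$.* For $r\ge1$ and multi-indices $1\le|\mu|<\beta$, let $P_\mu(x)=((x-X_{o_r-k})/\rho)^\mu$. Let $\hat G_r$ be the linear combination of these monomials which solves
$$\big\langle\nabla P_\mu(X_{\cdot-k}),\,Y-\hat G_r(X)\big\rangle_r=0\quad\text{for all }\mu.\tag{3.2}$$
Take $\hat G_r=0$ unless the matrix of this system has an inverse of norm at most $m$. Put $G_r=\hat G_{\max(r-2,1)}$ for $r\ge0$.

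2. *Bias correction.* Put $D_r=0$ for $r\le2$. For $r\ge3$, let $\log\hat v_r$ be the mean of $Y$ over block $r-2$, clipped to $[-2M,2M]$. With $o=o_{r-1}$, put
$$D_r=\langle V,Y-G_r(X)\rangle_r,\qquad V_i=\frac{X_{i-k}-X_o}{2\hat v_r\,(t_{i-k}-t_o)}.\tag{3.3}$$

3. *Chaining.* For $i$ in block $r$, estimate $g(X_i)$ by
$$\hat g_i=\sum_{l<r}\big[G_l(X_{o_{l+1}})-G_l(X_{o_l})+D_l\big]+G_r(X_i)-G_r(X_{o_r}).$$

4. *Smoothing.* Fit a polynomial of degree $<s$ by least squares to the $k$ points $(t_i,Y_i-\hat g_i)$ with $t_i$ nearest to $t$. Its value at $t$, clipped to $[-M,M]$, is $\log\hat\sigma^2(t)$.

**Proposition 2.** *Let $s>1$, $\beta>2s$, $d\ge1$ and $1\le p<\infty$. For all large $m$ and every scheme of mesh at most $K'/m$, this estimator satisfies*
$$R_p(\hat\sigma^2)\le C\,\delta^{1-1/\beta}.$$

For such schemes with at most $m$ points, the minimax rate is therefore $\delta^{1-1/\beta}$ if $d\ge5$, and $\delta^{1-1/\beta+o(1)}$ if $d=4$. If $h$ is known, step 4 with $\hat g_i=g(X_i)$ gives the rate $\delta$ in every dimension.

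**Remark.** A scheme of $m$ points that ends at $1$ and satisfies Hoffmann's condition B1 has mesh $O(m^{-1+\epsilon})$ for every $\epsilon>0$. Applying Proposition 2 with $m^{1-\epsilon}$ in place of $m$, we get the same minimax exponent for these schemes when $d\ge4$. We do not determine the exact exponent for $d=2,3$, and we prove no new lower bound for $d=1$.

## 4. Proofs

Constants $c,C$ may change from line to line. They do not depend on $m$, the scheme or the unknown functions, and $m$ is always large. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. Write $v(t,x)=e^{f(t)+g(x)}$, and let $\varphi_a$ be the $N(0,aI_d)$ density.

**Lemma 1.** *Suppose that $0<v_0\le v\le v_1<v_2$ and that $v$ is $L$-Lipschitz in $(t,x)$, with $L\le L_0$. The transition density of $dX=\sqrt{v(t,X)}\,dW$ satisfies*
$$|p(t,x;t+\Delta,y)-\varphi_{v(t,x)\Delta}(y-x)|\le CL\sqrt\Delta\;\varphi_{v_2\Delta}(y-x),$$
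*where $C$ depends only on $d,v_0,v_1,v_2,L_0$.*

### 4.1. Proof of Proposition 1

Take $b=0$. Add the times $i/m$, $0\le i\le m$, to the scheme, which can only help the statistician. The resulting set $\mathcal T=\{t_0<t_1<\cdots\}$ has at most $2m+1$ points and gaps $\Delta_i\le1/m$. Put $n=\rho^{-2}$ and fix $\kappa\in(0,1/10)$. Note that $nw\le1$.

• *A multiscale prior.* Let $\chi$ be a cardinal B-spline of degree greater than $\beta+1$. Define
$$\chi_{j,z}(t)=\chi\Big(\frac{t}{2^jw}-z\Big),\ z\in\mathbb Z,\qquad \chi^*_{j,z}(x)=\chi^{\otimes d}\Big(\frac{x}{2^j\rho}-z\Big),\ z\in\mathbb Z^d.$$
In each family, $j$ runs from $0$ to the last level whose scale ($2^jw$ or $2^j\rho$) is at most one. Let
$$f_\theta=\lambda+c_0\delta\sum_{j,z}2^j\theta_{j,z}\chi_{j,z},\qquad g_\theta=c_0\delta\sum_{j,z}4^j\theta^*_{j,z}\chi^*_{j,z}.$$
The constant $\lambda\in[0,n^{-\kappa}]$ will be chosen below. The coordinates of $\theta$ are independent, with density proportional to $e^{-\Upsilon}$ on $(-1,1)$, where $\Upsilon(x)=(1-x^2)^{-1}$. The function $\Upsilon''$ is positive and has all moments under this law.

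Level $j$ contributes at most $Cc_02^{j(1-s)}$ to $\|f_\theta\|_{C^s}$ and $Cc_02^{j(2-\beta)}$ to $\|g_\theta\|_{C^\beta}$. For small $c_0$, the pair $(f_\theta+g_\theta(0),\,g_\theta-g_\theta(0))$ thus satisfies A1. The same computation in $C^1$ gives
$$\|v-1\|_\infty+\operatorname{Lip}(v)\le C\big(n^{-\kappa}+w^{s-1}\log m+\rho^{\beta-2}\big)\le m^{-c}.\tag{4.1}$$

Consider the functional
$$\psi=\int_{3/4}^1f_\theta-\int_0^{1/4}f_\theta .$$
Clipping $\hat\sigma^2$ to $[e^{-M},e^M]$ and taking logarithms yields a bounded estimator $\hat\psi$ with $|\hat\psi-\psi|\le C\|\hat\sigma^2-\sigma^2\|_p$. It suffices to bound the Bayes risk of $\hat\psi$ from below.

• *Passing to the Euler scheme.* Let $P$ be the joint law of $\theta$ and the observations. Define $Q$ in the same way, but with
$$X_{t_{i+1}}=X_{t_i}+\sqrt{v(t_i,X_{t_i})\Delta_i}\;\mathcal N_i,$$
where the $\mathcal N_i$ are independent standard Gaussian vectors.

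Then $dP/dQ=\prod_i(1+\eta_i)$, where the $\eta_i$ are martingale differences under $Q$. Fix $q\ge2$. By (4.1) and Lemma 1 with $v_2=1+1/(2q)$, the conditional $L^q$ norm of $\eta_i$ is at most $C_qm^{-c}\sqrt{\Delta_i}$. Burkholder's inequality shows that the partial products $\Pi_l=\prod_{i<l}(1+\eta_i)$ satisfy
$$\|\Pi_l-1\|_q^2\le C_qm^{-2c}\sum_{i<l}\Delta_i\|\Pi_i\|_q^2 .$$
By induction, $\|dP/dQ-1\|_q\le C_qm^{-c}$. As $q$ is arbitrary, the event $|dP/dQ-1|>1/2$ has negligible probability under both laws. Consequently, for random variables $0\le U\le1$ and up to negligible terms,
$$\tfrac12E_QU\le E_PU\le2E_QU.\tag{4.2}$$

• *Gates.* We need cut times at which past and future are well separated. Let $B^+,B^-$ be independent Brownian motions from $0$, and let $\mathcal G_n(\gamma,\Lambda)$ be the event that
$$t+t'\le\Lambda\big(1+|B^+_t-B^-_{t'}|\big)^\gamma\quad\text{for all }t,t'\in[0,n].$$

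**Lemma 2.** *For large $n$:*

(i) *if $d\ge5$, then $P(\mathcal G_n(5/2,\Lambda))\ge1/2$ for some constant $\Lambda\geq 1$;*

(ii) *if $d=4$, then $P(\mathcal G_n(5/2,\Lambda))\ge n^{-\kappa}$ for some constant $\Lambda=\Lambda(\kappa)\geq 1$;*

(iii) *if $d=2,3$, then $P(\mathcal G_n(2,\Lambda))\ge n^{-\zeta_d-\kappa}$ for $\Lambda=n^\kappa$.*

Take $(\gamma,\Lambda)$ as in the lemma. Call $\tau\in\mathcal T\cap[1/3,2/3]$ a *gate* if
$$n(t'-t)\le2\Lambda\big(1+|X_{t'}-X_t|/\rho\big)^\gamma\quad\text{for all }t\le\tau<t'\text{ in }\mathcal T.\tag{4.3}$$
When $d\le3$, we also require that at most $m\rho^2\Lambda^4$ points of $\mathcal T$ lie within $\rho^2\Lambda^2$ of $\tau$.

Select, by a fixed rule, a largest set of gates at mutual distances at least $\rho^2$. Let $N\le n$ be its size. We claim that, for a suitable $\lambda$,
$$\bar N:=E_QN\ge c\,n\,P(\mathcal G_n).\tag{4.4}$$

Under $P$ we can write $X_t=B_{A(t)}$, where $B$ is a Brownian motion independent of $\theta$ and
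$$\int_0^{A(t)}e^{-g_\theta(B_u)}du=\int_0^te^{f_\theta(u)}du .$$
By (4.1), $A'=1+o(1)$ uniformly. For $u\in3\rho^2\mathbb Z\cap[0.4,0.6]$, let $\tau(u)$ be the last point of $\mathcal T$ not exceeding $A^{-1}(u)$. These points are $\rho^2$-separated. Extend $B$ to negative times. If the pair $\rho^{-1}(B_{u\pm\rho^2t}-B_u)$ satisfies $\mathcal G_n$, then $\tau(u)$ satisfies (4.3).

It remains to treat the extra condition for $d\le3$. By Markov's inequality, the times with more than $m\rho^2\Lambda^4$ points of $\mathcal T$ within $2\rho^2\Lambda^2$ form a set of measure at most $C\Lambda^{-2}$. If $\lambda$ is drawn uniformly from $[0,1/\Lambda]$, then $A^{-1}(u)$ has density at most $C\Lambda$ given $(B,\theta)$. The extra condition therefore fails with conditional probability at most $C/\Lambda$. Summing over $u$, fixing the best $\lambda$ and using (4.2) proves (4.4).

Let $N(t)$ count the selected gates strictly before $t$. If $t<t'$ are in $\mathcal T$ and $N(t)\ne N(t')$, then $[t,t')$ contains a selected gate, and
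$$N(t')-N(t)\le1+n(t'-t)\le3\Lambda\big(1+|X_{t'}-X_t|/\rho\big)^\gamma.\tag{4.5}$$
Thus $N(t)$ is nearly a function of the position $X_t$.

• *Exchanging space for time.* We use the following interpolation with either family of splines, written here as $\chi_{j,z}$. Each level is a nonnegative partition of unity, and
$$\chi_{j+1,z'}=\sum_za_{z-2z'}\chi_{j,z},\qquad a_z\ge0,\qquad\sum_{z'}a_{z-2z'}=1 .$$
Suppose we are given points $x_t$ carrying real values, for $t\in\mathcal T$. Call $(j,z)$ *active* if $\chi_{j,z}(x_t)>0$ for some $t$, and let $c_{j,z}$ be the value carried by the first such point. For active indices set
$$u_{j,z}=c_{j,z}-\sum_{z'}a_{z-2z'}c_{j+1,z'},$$
omitting the sum at the top level. Only active indices occur in this sum. Set $u_{j,z}=0$ for inactive indices.

The levels telescope, so $\sum_{j,z}u_{j,z}\chi_{j,z}=\sum_zc_{0,z}\chi_{0,z}$ at each $x_t$. Below the top level, $|u_{j,z}|$ is at most the oscillation of the values carried by points within $C$ times the scale of the support of $\chi_{j,z}$.

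Apply this first in space, to the points $X_t$ with values $N(t)$. Call the coefficients $u^*_{j,z}$, and put $y(t)=\sum u^*_{j,z}\chi^*_{j,z}(X_t)$. By (4.5), and by $N\le n\le C4^j$ at the top level,
$$|u^*_{j,z}|\le C\Lambda2^{\gamma j},\qquad|y(t)-N(t)|\le C\Lambda.\tag{4.6}$$
Moreover,
$$y(t)=N(t)\quad\text{unless }t\text{ is within }C\Lambda\rho^2\text{ of a selected gate},\tag{4.7}$$
$$|y(t)-y(t')|\le C\Lambda\big(|X_t-X_{t'}|/\rho+n|t-t'|\big).\tag{4.8}$$
If $|X_t-X_{t'}|>\rho$, then (4.8) follows from (4.6) and the spacing of the gates. Otherwise it follows from (4.5) and the identity
$$y(t)-y(t')=\sum_z\big(c_{0,z}-N(t)\big)\big(\chi^*_{0,z}(X_t)-\chi^*_{0,z}(X_{t'})\big).$$

Now apply the interpolation in time, to the points $t$ with values $y(t)$. Call the coefficients $u_{j,z}$, and put $\Phi=\sum u_{j,z}\chi_{j,z}$. Every time spline that is nonzero on $[0,1]$ is active, so the telescoping holds on all of $[0,1]$. By (4.7), $\Phi=0$ on $[0,1/4]$ and $\Phi=N$ on $[3/4,1]$.

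Keeping the data fixed, let $\partial$ denote differentiation in $\theta$ along the vector
$$\big(2^{-j}u_{j,z},\,-4^{-j}u^*_{j,z}\big).$$
Then
$$\partial\psi=c_0\delta N/4,\qquad\partial\log v(t_i,X_{t_i})=c_0\delta\,(\Phi-y)(t_i).$$

• *Bounds on the information.* Let $\pi$ be the posterior density, under $Q$, of the finitely many active coordinates. It is smooth and vanishes to infinite order at the boundary of its cube. Hence
$$F:=E_Q[(\partial\log\pi)^2\mid X]=E_Q[H\mid X],$$
where $H=-\partial^2\log\pi$ is given by
$$H=\sum_{j,z}\frac{(u^*_{j,z})^2}{16^j}\Upsilon''(\theta^*_{j,z})+\sum_{j,z}\frac{u_{j,z}^2}{4^j}\Upsilon''(\theta_{j,z})+\frac{c_0^2\delta^2}2\sum_i(\Phi-y)^2(t_i)\,|\mathcal N_i|^2 .$$
Call the three sums $H_1,H_2,H_3$. The event that a spatial index $(j,z)$ is active is independent of $\theta^*_{j,z}$, because the likelihood of a path avoiding $\{\chi^*_{j,z}>0\}$ does not involve that coordinate.

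*Case $d\ge4$.* Here $\Lambda$ is constant. Given $\theta$, the oscillation of the observations over a time interval of length $\ell$ has $L^q$ norm at most $C_q\sqrt\ell$. Cutting $[0,1]$ into intervals of length $4^j\rho^2$, we see that the mean number of active spatial indices at level $j$ is at most $Cn4^{-j}$. By (4.6),
$$E_QH_1\le C\sum_j2^{5j}\,16^{-j}\,n4^{-j}\le Cn .$$
With $\ell_j=2^jw$, so that $n\ell_j\le2^j$, inequality (4.8) gives
$$E_QH_2\le C\sum_j4^{-j}\ell_j^{-1}\big(n\ell_j+n^2\ell_j^2\big)\le Cn .$$
At the top level we used $0\le y\le n$. Finally, $|(\Phi-y)(t_i)|$ is at most the oscillation of $y$ within $Cw$ of $t_i$. Hence $E_QH_3\le C\delta^2m\,nw=Cn$, and
$$E_QF\le Cn.\tag{4.9}$$

*Case $d=2,3$.* Here $\Lambda=n^\kappa$ and $\gamma=2$. There are at most $Cm\log m$ active indices. Except with negligible probability, $\Upsilon''\le\Lambda$ at all active coordinates and $|X_t-X_{t'}|^2\le\Lambda|t-t'|$ for all $t,t'\in\mathcal T$. The exceptional event can be ignored, since $E_QH^2$ is at most a power of $m$. Outside it, we count nonzero terms.

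If $u^*_{j,z}\ne0$ below the top level, then by (4.5) some $X_t$ lies within $C2^j\rho$ of the node $2^j\rho z$, with $t$ within $C\Lambda4^j\rho^2$ of a selected gate $\tau$. The node is then within $C\Lambda2^j\rho$ of $X_\tau$. This last statement is also true at the top level. So each level of $H_1$ has at most $CN\Lambda^3$ nonzero terms, each at most $C\Lambda^3$.

By (4.7) and (4.8), level $j$ of $H_2$ has at most $CN(1+\Lambda/(n\ell_j))$ nonzero terms, each at most $C4^{-j}\Lambda^4n\ell_j(1+n\ell_j)$. Their sum is at most $CN\Lambda^5$.

By (4.7) and the extra condition on gates, $H_3$ has at most $Nm\rho^2\Lambda^4$ nonzero terms, each at most $C\delta^2\Lambda^4nw$. Their sum is at most $CN\Lambda^8$. There are $O(\log m)$ levels, so altogether
$$E_QF\le C\Lambda^8\bar N.\tag{4.10}$$

• *Conclusion.* Integrate $\partial\pi$ by parts against $\psi-\hat\psi$ clipped to $[-a,a]$. This gives
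$$\tfrac14c_0\delta N\;Q\big(|\psi-\hat\psi|<a\mid X\big)\le a\sqrt F .$$
Taking $a=c_0\delta N/(8\sqrt F)$, with $0/0=0$, we get
$$E_Q\big[|\hat\psi-\psi|\mid X\big]\ge c\,\delta N/\sqrt F .$$

For $d\ge4$, use $N\le n$, Hölder's inequality and (4.9):
$$E_Q|\hat\psi-\psi|\ge\frac{c\delta}{\sqrt n}\,E_Q\frac{N^{3/2}}{F^{1/2}}\ge\frac{c\delta\,\bar N^{3/2}}{\sqrt{n\,E_QF}}\ge\frac{c\delta\,\bar N^{3/2}}n .$$
By (4.4), this is at least $c\delta n^{1/2}$ if $d\ge5$, and at least $c\delta n^{(1-3\kappa)/2}$ if $d=4$.

For $d=2,3$, the Cauchy–Schwarz inequality, (4.4) and (4.10) give
$$E_Q|\hat\psi-\psi|^2\ge c\delta^2\bar N^2/E_QF\ge c\delta^2n^{1-\zeta_d-9\kappa}.$$

By (4.2), the same bounds hold under $P$. Since $n=\delta^{-2/\beta}$ and $\kappa$ is arbitrarily small, Proposition 1 follows. ∎

### 4.2. Proof of Proposition 2

• *Removing the drift.* We follow Lemma 2 of Hoffmann (1997). By Girsanov's theorem, the law with drift $b$ has a density $\mathcal Z$ with respect to the driftless law. Under the former, $\mathcal Z=\exp(S_1+\frac12\langle S\rangle_1)$, where $S=\int v^{-1/2}b\cdot dW$. For small $a>0$, the Cauchy–Schwarz inequality and A2 give
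$$E_0\mathcal Z^{1+a}=E_b\mathcal Z^a\le\big(E_be^{(2a^2+a)\langle S\rangle_1}\big)^{1/2}\le K^{1/2}.$$
By Hölder's inequality, it suffices to prove the proposition for $b=0$ and every $p$.

From now on, $U=O(a)$ means that $\|U\|_{L^q}\le C_qa$ for every $q<\infty$. Let $\mathcal F_i$ denote the past at time $t_i$. By Lemma 1,
$$Y_i-g(X_i)=f(t_i)+\xi_i+\bar\xi_i.\tag{4.11}$$
Here $\bar\xi_i$ is $\mathcal F_i$-measurable with $|\bar\xi_i|\le Cm^{-1/2}$, while $\xi_i=O(1)$ is $\mathcal F_{i+1}$-measurable and centered given $\mathcal F_i$.

• *Bounds on one block.* Let $U_i=O(a)$ be $\mathcal F_i$-measurable and centered given $\mathcal F_{i-k}$. Applying Burkholder's inequality to each residue class modulo $k$ gives
$$\sum_{o_r\le i<o_{r+1}}\Delta_iU_i=O(a\rho\sqrt w).\tag{4.12}$$

Let $V_i=O(1/\rho)$ be $\mathcal F_{i-k}$-measurable. Then $V_i\cdot Z_i=O(\rho^{-1}w^{-1/2})$ is centered given $\mathcal F_{i-k}$. The prediction error of the sequence (4.11) is $\xi_i+\bar\xi_i$ plus an $\mathcal F_{i-k}$-measurable term of order $O(w^s+k^{-1/2})=O(\delta)$. Use Burkholder's inequality for $\xi_i$, the triangle inequality for $\bar\xi_i$, and (4.12) for the last term. We obtain
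$$\langle V,Y-g(X)\rangle_r=O(\delta),\qquad E\big[\langle V,Y-g(X)\rangle_r\mid\mathcal F_{o_r-k}\big]=O(\delta\rho).\tag{4.13}$$

Say that a random function $e$ has *size* $a$ if, for some $U=O(a)$,
$$|\nabla^je(x)|\le U\rho^{-j}\big(1+|x-X_{o_r}|/\rho\big)^\beta,\qquad j=1,2,\quad x\in\mathbb R^d .$$
Shifting $r$ by a bounded amount does not change this notion. If $e$ has size $a$ and is $\mathcal F_{o_r-k}$-measurable, then
$$\langle V,e(X)\rangle_r=\sum_i\Delta_i(V_i\cdot Z_i)\big(e(X_i)-e(X_{i-k})\big)+O(a\sqrt w/\rho)=O(a).\tag{4.14}$$
The remainder comes from the $\mathcal F_{i-k}$-measurable terms $\sum_l\alpha_{i,l}(e(X_{i-k})-e(X_l))=O(a\sqrt w/\rho)$. It is bounded by (4.12), and it is centered given $\mathcal F_{o_r-k}$.

We shall also *freeze* the diffusion at an index $o$. This means setting $\bar v=v(t_o,X_o)$ and $\bar X_t=X_o+\sqrt{\bar v}\,(W_t-W_{t_o})$. For $t_o\le t\le t'\le t_o+C\rho^2$,
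$$v(t,X_t)-\bar v=O(\rho),\qquad(X-\bar X)_{t'}-(X-\bar X)_t=O\big(\rho\sqrt{t'-t}\big).\tag{4.15}$$

• *Convergence of the local fits.* Let $\mathbf M$ be the matrix of (3.2), and freeze at $o_r-k$. Each $P_\mu$ has size $1$, and
$$E\big[Z_i(X_i-X_{i-k})^\top\mid\mathcal F_{i-k}\big]=(\bar v+O(\rho))I_d .$$
By (4.14), Taylor's formula and (4.12),
$$\mathbf M_{\mu\mu'}=\bar v\sum_i\Delta_i(\nabla P_\mu\cdot\nabla P_{\mu'})(X_{i-k})+O(\rho+\sqrt w/\rho).$$
By (4.15) and Brownian scaling, $\mathbf M=\mathbf B(u)+O(\rho+\sqrt w/\rho)$ for some $u\in[e^{-2M},C]$. Here, for a standard Brownian motion $B$,
$$\mathbf B(u)_{\mu\mu'}=\int_0^u(\nabla x^\mu\cdot\nabla x^{\mu'})(B_t)\,dt,\qquad1\le|\mu|,|\mu'|<\beta .$$

**Lemma 3.** *For each fixed $u>0$, $\|\mathbf B(u)^{-1}\|$ has moments of all orders.*

The matrix $\mathbf B(u)$ increases with $u$, and $\rho+\sqrt w/\rho\le m^{-c}$. Therefore $\|\mathbf M^{-1}\|\le2\|\mathbf B(e^{-2M})^{-1}\|\le m$, except with negligible probability.

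Write the Taylor expansion of $g$ as $g=g(X_{o_r-k})+\sum c_\mu P_\mu+e$. The remainder $e$ has size $\rho^\beta=\delta$. By (4.13) and (4.14), the solution $\hat c$ of (3.2) satisfies $\mathbf M(\hat c-c)=O(\delta)$. On the exceptional event, the cutoff in step 1 keeps $|\hat c-c|\le C+m\,O(\delta)$. Hence $\hat c-c=O(\delta)$, and $e_r:=g-G_r$ has size $\delta$.

• *Accumulation along the path.* Put
$$\varepsilon_r=D_r-\big[e_r(X_{o_{r+1}})-e_r(X_{o_r})\big].$$
By (4.13) and (4.14), $\varepsilon_r=O(\delta)$. Since $g(0)=0$, for $i$ in block $r$ we have
$$\hat g_i-g(X_i)=\sum_{l<r}\varepsilon_l+O(\delta).$$
We claim that, for $r\ge3$ and $o=o_{r-1}$,
$$E[\varepsilon_r\mid\mathcal F_o]=O(\delta\rho).\tag{4.16}$$

The function $e=e_r$ is $\mathcal F_o$-measurable. By (4.13) and (4.14), the left side of (4.16) is, up to $O(\delta\rho)$, the conditional mean of
$$\sum_i\Delta_i(V_i\cdot Z_i)\big(e(X_i)-e(X_{i-k})\big)-\big[e(X_{o_{r+1}})-e(X_{o_r})\big],\tag{4.17}$$
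with $V_i$ as in (3.3).

Freeze at $o$. By (4.11), $\hat v_r=\bar v+O(\rho)$. Replace $X$ by $\bar X$ and $\hat v_r$ by $\bar v$ throughout (4.17). By (4.15), $V_i$ changes by $O(1)$, $Z_i$ by $O(\rho/\sqrt w)$, and $e(X_i)-e(X_{i-k})$ by $O(\delta\sqrt w)$. Each change is $\rho$ times the order of the factor concerned. The last bracket changes by $O(\delta\rho)$. So (4.17) changes by $O(\delta\rho)$ in all.

Let $\phi(t)=E[e(\bar X_t)\mid\mathcal F_o]$. Two Gaussian integrations by parts give
$$\begin{aligned}E\big[(\bar V_i\cdot\bar Z_i)\big(e(\bar X_i)-e(\bar X_{i-k})\big)\mid\mathcal F_o\big]&=\bar v\,E\big[\bar V_i\cdot\nabla e(\bar X_i)\mid\mathcal F_o\big]\\&=\tfrac12\bar v\,E\big[\operatorname{tr}\nabla^2e(\bar X_i)\mid\mathcal F_o\big]=\phi'(t_i).\end{aligned}$$
The conditional mean of the frozen expression is thus the error of a Riemann sum for $\int\phi'$ over block $r$. On this block $t-t_o$ is of order $\rho^2$, and differentiating the Gaussian density gives $\sup|\phi''|=O(\delta\rho^{-4})$. The error is therefore $O(\delta/(m\rho^2))=O(\delta^3)$, which proves (4.16).

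For $r$ of a given parity, the variables $\varepsilon_r-E[\varepsilon_r\mid\mathcal F_{o_{r-1}}]$ are martingale differences. There are at most $\rho^{-2}$ blocks, so
$$\hat g_i-g(X_i)=O(\delta\rho^{-1})+\rho^{-2}O(\delta\rho)=O(\delta/\rho).$$

The weights in step 4 are bounded by $C/k$ and reproduce polynomials of degree $<s$. By (4.11), uniformly in $t$,
$$\log\hat\sigma^2(t)-f(t)=O\big(w^s+k^{-1/2}+\delta/\rho\big)=O(\delta^{1-1/\beta}).$$
The exponential is Lipschitz on $[-M,M]$, so Proposition 2 follows. ∎

## Appendix A

### A.1. Proof of Lemma 1

We track the dependence on $L$ in Levi's parametrix series (Friedman, 1964, Chapter 1). The series is $p=\sum_{j\ge0}\tilde p\otimes\mathcal K^{\otimes j}$, where $\otimes$ is space-time convolution and
$$\tilde p(t,x;u,y)=\varphi_{v(u,y)(u-t)}(y-x),\qquad\mathcal K=\tfrac12\big(v(t,x)-v(u,y)\big)\operatorname{tr}\nabla_x^2\,\tilde p .$$
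Since $v_1<v_2$,
$$\tilde p\le C\varphi_{v_2(u-t)}(y-x),\qquad|\mathcal K|\le CL(u-t)^{-1/2}\varphi_{v_2(u-t)}(y-x).$$
The $j$th term is thus at most $C(CL\sqrt\Delta)^j\varphi_{v_2\Delta}(y-x)/\Gamma(1+j/2)$. The sum over $j\ge1$ obeys the stated bound. By the mean value theorem, so does the effect of replacing $v(t+\Delta,y)$ by $v(t,x)$ in $\tilde p$. ∎

### A.2. Proof of Lemma 2

We use two classical facts (Dvoretzky, Erdős and Kakutani, 1950). In dimension four, independent Brownian paths from distinct points are almost surely disjoint. In dimensions two and three, a Brownian arc almost surely has positive capacity.

• *The case $d\ge5$.* If $\mathcal G_n(5/2,\Lambda)$ fails, there are a power of two $u\ge\Lambda/2$ and times with $u\le t+t'\le2u$ such that $|B^+_t-B^-_{t'}|\le(2u)^{2/5}$. After scaling, this becomes $1\le t+t'\le2$ and $|B_t^+-B^-_{t'}|\le\eta:=2u^{-1/10}$.

Cover this set of times by $C\eta^{-4}$ squares of side $\eta^2$. At the lower left corner of a square, $B^+_t-B^-_{t'}$ has a bounded density and is independent of its increments over the square. Each square therefore contributes probability at most $C\eta^d$. The total $C\eta^{d-4}$ is summable over $u$, and the sum is below $1/2$ for large $\Lambda$.

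• *The case $d=4$.* Let $D^+=\{|x|\le4,\ x_1\ge-1\}$, and let $U^+$ be the closed ball of radius $1/2$ about $(3,0,0,0)$. Put $D^-=-D^+$ and $U^-=-U^+$. Run independent Brownian motions from points of $U^+$ and $U^-$ for time $L^2-1$, and consider the following requirements:

(a) the path from $U^\pm$ keeps a distance at least $1$ from $D^\mp$;

(b) it stays in $LD^\pm$ and ends in $LU^\pm$;

(c) the two paths are at distance more than $\eta$.

For one path, transience shows that (a) holds forever with probability at least some $c_1>0$. By scaling, the probability of (b) tends to some $c_2>0$ as $L\to\infty$, even conditionally on the path up to a fixed time $T$. Choose $T$ so that (a) is violated after $T$ with probability below $c_1c_2/4$. Then (a) and (b) hold with probability at least $c_1c_2/2$ for all large $L$, uniformly in the starting point.

For fixed $L$, the probability that (c) fails is upper semicontinuous in the starting points and decreases to zero with $\eta$. By Dini's theorem the convergence is uniform. So, for some $\eta=\eta(L)\le1$, all the requirements hold with probability at least a constant $c_3>0$ independent of $L$.

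Now require that $B^\pm[0,1]\subset D^\pm$ and $B^\pm_1\in U^\pm$. On each interval $[L^{2j},L^{2j+2}]$ with $0\le j\le\log n/(2\log L)$, require (a)–(c) after Brownian rescaling by $L^{-j}$. For large fixed $L$, this has probability at least
$$c\,c_3^{1+\log n/(2\log L)}\ge n^{-\kappa}.$$
On this event, $|B^+_t-B^-_{t'}|\ge\eta L^j$ whenever $\max(t,t')$ lies in the $j$th interval. Hence $\mathcal G_n(5/2,2L^2/\eta^2)$ holds.

• *The cases $d=2,3$.* Let $\mathcal D(T)$ be the event that $B^+[1,T]\cap B^-[1,T]=\emptyset$. By (3.1) and scaling, $P(\mathcal D(T))=T^{-\zeta_d+o(1)}$. It suffices to show that $\mathcal D(4n)\setminus\mathcal G_n$ has probability of smaller order than $\mathcal D(4n)$. We may discard events of probability $O(n^{-3})$.

First discard the event that a path moves by more than $\log n$ within a unit of time before $4n$. Suppose that $\mathcal G_n(2,\Lambda)$ fails. Up to exchanging the paths, there are then a power of two $u\in[\Lambda/4,n]$, a time $t\in[u,2u]$ and an integer $l\in[1,2u]$ such that
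$$|B^+_t-B^-_l|\le r:=\sqrt u\,\Lambda^{-1/3},\tag{A.1}$$
because $2\sqrt{u/\Lambda}+\log n\le r$. Fix $u$. We bound the probability that (A.1) and $\mathcal D(4n)$ both occur.

For each $l$, let $\mathcal B_j$ be the closed ball of radius $2^jr$ about $B^-_l$, for $0\le j\le J=\lfloor\frac16\log_2\Lambda\rfloor$. Consider the arc of $B^-$ between its first exits, after time $l$, from $\mathcal B_j$ and from $\mathcal B_{j+1}$. Given $B^-$, let $\pi_j$ be the supremum, over starting points in $\mathcal B_j$, of the probability that an independent Brownian motion leaves $\mathcal B_{j+1}$ without hitting this arc.

The $\pi_j$ are independent with a common law that depends only on $d$, by the strong Markov property, scaling and rotation invariance. Also $\pi_j<1$ almost surely. Indeed, an initial part of the arc has positive capacity, and the Green function of $\mathcal B_{j+1}$ is bounded below on compact subsets of its interior.

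Choose $a>0$ with $E\pi_0^a\le2^{-30/\kappa}$. Then $E\prod_{j<J}\pi_j^a\le Cn^{-5}$. Except with probability $O(n^{-3})$, we thus have
$$\prod_{j<J}\pi_j\le n^{-1/a}\quad\text{for every }l.\tag{A.2}$$

Let $S$ be the first $t\in[u,2u]$ at which (A.1) holds for some $l$. We also discard the following events:

- for some $l$, the path $B^-$ remains in $\mathcal B_J$ throughout $[l,l+u]$;
- the path $B^+$ remains in the ball $\mathcal B_J$ attached to $S$ throughout $[S,S+u]$;
- $|B^+_{3u}-B^-_{3u}|>\sqrt u\log n$.

Each has probability $O(n^{-3})$, since $2^Jr\le\sqrt u\,\Lambda^{-1/6}$. These events and (A.2) are determined by the paths up to time $3u$.

On what remains, three things must happen in turn. First, $\mathcal D(u)$ occurs. Second, after time $S$ the path $B^+$ leaves $\mathcal B_J$ without hitting the arcs. Given $B^-$ and $B^+$ up to time $S$, this has probability at most $n^{-1/a}$. Third, the paths are disjoint on $[3u,4n]$. Given the paths up to time $3u$, this has probability at most $(u/n)^{\zeta_d}n^{o(1)}$, by (3.1).

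The product of the three bounds is $n^{-\zeta_d-1/a+o(1)}$. Summing over the $O(\log n)$ values of $u$ completes the proof. ∎

### A.3. Proof of Lemma 3

We use the inequality of Carbery and Wright (2001). If $S$ is a nonzero, nonnegative polynomial of degree at most $D$ in Gaussian variables, then $P(S\le\eta\,ES)\le C_D\eta^{1/D}$, whatever the number of variables.

Fix a polynomial $P=\sum_{1\le|\mu|<\beta}c_\mu x^\mu$ with $|c|=1$. Cut $[0,u]$ into $L$ equal intervals, and let $S$ be the integral of $|\nabla P(B_t)|^2$ over one of them. Condition on the past up to the start of this interval, where $B$ equals $x$. By equivalence of norms on polynomials of bounded degree, $ES\ge c_L(1+|x|)^{-2\beta}$.

Apply the Carbery–Wright inequality to Riemann sums and pass to the limit. For $\eta\le 1$ and $|x|\le\eta^{-1/(4\beta)}$, the conditional probability of $S\le\eta$ is at most $C_L\eta^{1/(4\beta)}$. By the Markov property,
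$$P\big(c^\top\mathbf B(u)c\le\eta\big)\le P\Big(\sup_{t\le u}|B_t|>\eta^{-1/(4\beta)}\Big)+C_L\eta^{L/(4\beta)} .$$
As $L$ is arbitrary, this is $O(\eta^A)$ for every $A$, uniformly in $c$. The same is true of $P(\|\mathbf B(u)\|>1/\eta)$. A union bound over an $\eta^2$-net of the unit sphere now shows that the smallest eigenvalue of $\mathbf B(u)$ is below $\eta$ with probability $O(\eta^A)$ for every $A$. ∎
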